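# How Much Can a Reward Machine Leak? The Optimal Gain over Equivalent Probabilistic Reward Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret in decision processes with probabilistic reward machines is measured against the optimal gain of an oracle that observes the machine's state. We ask how far this benchmark depends on the machine rather than on the task. Two machines can generate exactly the same history-dependent reward while their states reveal different amounts about its future. We determine the supremum of the optimal gain over all equivalent machines, for every communicating instance with finitely many reward values. It is given by an entropy-regularized Bellman recursion, and it exceeds the usual benchmark unless even control of the reward noise would be useless. For deterministic machines with random outputs, the supremum is the value of an explicit convex program. When their labeling is held fixed, it is governed by the rate at which the agent can send information through the labels, and one sequence of machines approaches it in all environments at once. In a basic example, we give polynomial upper and lower bounds on the number of states required. To our knowledge, the dependence of the optimal gain on the choice among equivalent machines has not been studied before.

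## 1 Introduction

A reward machine (RM) is a finite automaton that reads high-level events and pays rewards (Toro Icarte et al., 2022). It describes a history-dependent reward compactly, and an agent that observes its state faces an ordinary Markov decision process (MDP). Probabilistic RMs (Dohmen et al., 2022) also allow random transitions.

Bourel et al. (2024) study average-reward learning in MDPs with probabilistic RMs (MDPRMs). Their agent observes the machine's state, and they stress that its regret is measured against an oracle equipped with the same machine. Among deterministic machines this proviso is harmless, since the agent can compute the state of any of them from its own history. A probabilistic machine, however, can toss a coin before using it and keep the outcome in its state. This changes what the agent can earn without changing the reward process.

We therefore ask: *what can the oracle earn if it uses a different machine for the same task?* The answer can be far from the usual benchmark. Suppose there are two actions, and rewards are independent Bernoulli(0.01) variables whatever action sequence is played. The natural machine has gain 0.01. Other machines for this very task have gains arbitrarily close to 0.277, and none does better.

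### 1.1 Contributions

Let $g^\star$ be the optimal gain of a given MDPRM, and let $\bar g$ be the supremum of the optimal gain over equivalent machines.

We first prove an exact formula for $\bar g$ (Theorem 1). In the long run, an equivalent machine can bias the rewards in the agent's favor by a Kullback–Leibler divergence as large as the causal entropy of the agent's actions, and by no more. Every gain in $[g^\star,\bar g)$ occurs. Moreover, $\bar g>g^\star$ whenever an agent allowed to pick its rewards among those possible under the task could beat $g^\star$ (Theorem 2). The regret against the best-equipped oracle is then linear for every algorithm.

We then turn to tasks given by a deterministic machine with random outputs, a class that includes all Markovian rewards. There $\bar g$ is the value of a convex program of polynomial size (Theorem 3). If the labeling must be kept, entropy is replaced by the mutual information between the agent's policy and the labels. The supremum is then approached by machines that do not depend on the environment (Theorem 4).

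Finally, in the two-action task above, the best $Q$-state machine falls short of $\bar g$ by $O(1/Q)$ and by $\Omega(1/(Q\log Q)^2)$. The latter rate is tight up to the logarithm for a dense set of reward means (Theorems 5 and 6).

### 1.2 Related Work

Regret bounds for RMs were given by Bourel et al. (2023) for deterministic machines, and by Bourel et al. (2024) and Lin and Zhang (2024) for probabilistic ones. Each fixes a single machine. Our notion of equivalence is the one by which Dohmen et al. (2022) say that a machine encodes a reward function. That equivalent output laws can hide different branching behavior is familiar from concurrency theory (Larsen and Skou, 1991). Our concern is the resulting value.

The closest quantitative work is on reward lookahead. Merlis et al. (2024) compute exact competitive ratios for episodic agents that see rewards in advance, and Merlis (2024, 2026) studies learning with such information. Their rewards are indexed by time, state and action, and are independent across time. A finite window of such lookahead is one particular equivalent machine. It can be far from the best: in our example, no amount of it yields more than 0.02. Worst-case couplings with fixed marginals are also classical for path problems (Meilijson and Nádas, 1979).

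Several ideas below come from elsewhere.

- The value in the two-action task is the speed of a branching random walk (Biggins, 1976), and $Q^{-2}$ echoes the cutoff correction of Brunet and Derrida (1997). The branching argument does not cover stochastic environments, where the machine must commit before the transitions are drawn.
- Entropy constraints on what an informed player can achieve through actions appear in Gossner et al. (2006).
- The upper bound in Theorem 4 is the argument of Russo and Zou (2016). Its lower bound uses a likelihood-ratio test in the manner of Shannon (1957).
- The quantities in our formulas are known in other roles: causal entropy (Ziebart et al., 2010), the entropy-regularized gain (Neu et al., 2017) and empowerment (Klyubin et al., 2005).

### 1.3 Organization

Section 2 formulates the problem, and Section 3 gives a method for building equivalent machines. Section 4 states the formulas for $\bar g$. Section 5 bounds the number of states, and Section 6 concludes. Proofs are in the appendix.

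## 2 Problem Formulation

### 2.1 MDPs with Reward Machines

A labeled MDP has finite sets $\mathcal O$ of observations and $\mathcal A$ of actions, with $A=|\mathcal A|\ge2$. It has a kernel $P(o'|o,a)$ and a labeling $L:\mathcal O\times\mathcal A\to\Sigma$. An RM $\mathcal R$ has a finite state set $\mathcal Q$, a kernel $\tau(q'|q,\sigma)$, and reward laws $\nu(r|q,\sigma)$ on a finite set $\mathcal Y\subset[0,1]$. It is *deterministic* if $\tau$ is, even when its rewards are random. As in Dohmen et al. (2022), a machine may move on every label.

At time $t$, the agent sees $s_t=(q_t,o_t)$ and plays $a_t$, which produces the label $\sigma_t=L(o_t,a_t)$. Then
$$r_t\sim\nu(\cdot|q_t,\sigma_t),\qquad q_{t+1}\sim\tau(\cdot|q_t,\sigma_t),\qquad o_{t+1}\sim P(\cdot|o_t,a_t)$$
are drawn independently. This defines the cross-product MDP, with kernel $P^\times$. We fix $s_1=(q_1,o_1)$ and assume that the cross-product is communicating, with diameter $D^\times$ and optimal gain $g^\star$.

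We use the following standard facts (Puterman, 1994; Bartlett and Tewari, 2009).

- Over $n$ steps and from any state, every policy earns at most $ng^\star+D^\times$ in expectation. Some stationary deterministic policy $\pi^\star$ earns at least $ng^\star-D^\times$.
- Some stationary deterministic policy reaches $s_1$ from every state in at most $D^\times$ expected steps.
- In a weakly communicating MDP, the average-reward optimality equation has a solution with constant gain.

Logarithms are natural, and $\mathrm{kl}(x,p)$ is the divergence between Bernoulli laws with means $x$ and $p$.

### 2.2 Tasks and Their Encodings

For $w\in(\mathcal O\times\mathcal A)^n$ and $y\in\mathcal Y^n$, let $\mathbf R_q(y|w)$ be the probability that $\mathcal R$ pays $y$ when started in $q$ and fed the labels of $w$. We call $\mathbf R=\mathbf R_{q_1}$ the *task*.

**Definition 1 (Encoding).** An *encoding* of the task is a labeling $L'$ together with a finite RM $\mathcal R'$, possibly with a random initial state, that yields the same $\mathbf R(y|w)$ for all $w$ and $y$. Its *gain* $g(\mathcal R')$ is the limit of $1/n$ times the optimal $n$-step expected reward of an agent that observes the state of $\mathcal R'$.

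This limit exists in every finite MDP. An agent that ignores the machine's state cannot tell two encodings apart. We study
$$\bar g=\sup_{\text{encodings}}g(\mathcal R'),\qquad \bar g_L=\sup_{\text{encodings with }L'=L}g(\mathcal R').$$

**The coin task.** There is one observation and there are two actions. A one-state machine pays Bernoulli($p$) rewards, with $0<p<1/2$, so $g^\star=p$.

Another encoding displays a fresh fair bit at each step. It pays Bernoulli($2p$) if the action matches the bit, and zero otherwise. Its gain is $2p$. By a union bound, this is optimal among schemes that attach one Bernoulli($p$) reward to each time and action. To go further, the reward must depend on past actions.

## 3 Building Equivalent Machines

It is hard to check directly that a machine reproduces the task on every input. We show that it suffices to specify the rewards along the paths the agent is meant to follow, subject to an inequality.

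### 3.1 Reward Tables

Let $\mathcal X$ be the alphabet that the new machine reads, either $\mathcal O\times\mathcal A$ or $\Sigma$. A *partial table* of depth $N$ is a map $F$ into $\mathcal Y$ from a prefix-closed set of nonempty words over $\mathcal X$ of length at most $N$. A *table* is defined on all such words. We write $F[w]$ for the sequence of values of $F$ on the prefixes of $w$.

A random partial table is *admissible for $q$* if
$$\mathbb P\big(F\text{ is defined at }w\text{ and }F[w]=y\big)\le\mathbf R_q(y|w)\qquad\text{for all }w,y.\tag{1}$$

**Lemma 1.** *Every admissible random partial table extends to a random table that satisfies (1) with equality.*

### 3.2 From Tables to Machines

Let $v(F,o)$ be the largest expected $N$-step reward from observation $o$ of an agent that knows $F$. Here rewards are read from $F$, and they are zero where $F$ is undefined.

Suppose that an admissible $F_q$ of depth $N$ is given for each $q$, with extension $W_q$. For $\alpha\in[0,1/2]$, the *block machine* starts in $q_1$ and has two kinds of states.

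- In a *plain state* $q\in\mathcal Q$, it behaves as $\mathcal R$.
- In a *block state* $(q,W,w)$, it reads $x$, pays $W(wx)$ and moves to $(q,W,wx)$. When $|wx|=N$, it instead moves to a plain state. That state is drawn from the conditional law of the state of $\mathcal R$, given that $\mathcal R$ started in $q$, read $wx$ and paid $W[wx]$.

Whenever the machine is about to move to a plain state $q$, with probability $\alpha$ it enters $(q,W,\text{empty word})$ instead, where $W$ is a fresh copy of $W_q$.

**Lemma 2.** *The block machine is an encoding, and its cross-product is communicating on the reachable states. Its gain is continuous in $\alpha$ and equals $g^\star$ at $\alpha=0$. At $\alpha=1/2$, its gain is at least $\min_{q,o}\mathbb E\,v(F_q,o)/(N+1)$.*

## 4 The Best Gain of a Task

### 4.1 Plans and Their Balance

Let $h_t=(o_1,a_1,r_1,\dots,o_t)$ range over the histories whose rewards are possible under the task. Let $\mathbf R(r|h_t,a)$ be the task's conditional law of the next reward.

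An $n$-step *plan* $\kappa$ chooses both the action and the reward. It consists of laws $\kappa(a,r|h_t)$ supported where $\mathbf R(r|h_t,a)>0$, while observations follow $P$. Its *return* and *balance* are
$$J(\kappa)=\mathbb E\sum_{t=1}^n r_t,\qquad B(\kappa)=\mathbb E\sum_{t=1}^n\log\frac{\mathbf R(r_t|h_t,a_t)}{\kappa(a_t,r_t|h_t)}.$$
The balance is the causal entropy of the actions minus the divergence of the plan's rewards from those of the task.

For $\lambda>0$, let $V_n^\lambda=V(h_1)$, where $V(h_{n+1})=0$ and
$$V(h_t)=\lambda\log\sum_{a,r}\mathbf R(r|h_t,a)\exp\Big(\tfrac1\lambda\Big[r+\sum_{o'}P(o'|o_t,a)V(h_t,a,r,o')\Big]\Big).$$

### 4.2 Formulas for the Gain

#### 4.2.1 Probabilistic Reward Machines

**Theorem 1.** *Let $J_n=\max\{J(\kappa):B(\kappa)\ge0\}$, over $n$-step plans. Then*
$$\bar g=\lim_{n\to\infty}\frac{J_n}{n}=\lim_{n\to\infty}\frac1n\inf_{\lambda>0}V_n^\lambda .$$
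*Every number in $[g^\star,\bar g)$ is the gain of an encoding whose cross-product is communicating on the reachable states.*

Dropping the constraint gives $g_{\max}=\limsup_n\frac1n\max_\kappa J(\kappa)$. This is the gain of an agent that picks each reward among those that the task allows.

**Theorem 2.** *We have $\bar g>g^\star$ if and only if $g_{\max}>g^\star$.*

#### 4.2.2 Deterministic Reward Machines

Now let $\mathcal R$ be deterministic, and define
$$\Lambda_\lambda(q,\sigma)=\lambda\log\sum_r\nu(r|q,\sigma)e^{r/\lambda}.$$
For $s=(q,o)$, we write $\nu(r|s,a)$ and $\Lambda_\lambda(s,a)$ with $\sigma=L(o,a)$ understood. Let $\mathcal K$ be the polytope of laws $\mu(s,a,r)$ that are supported where $\nu(r|s,a)>0$ and satisfy $\mu(s')=\sum_{s,a}\mu(s,a)P^\times(s'|s,a)$.

**Theorem 3.** *If $\mathcal R$ is deterministic, the gains of the encodings form an interval with endpoints $g^\star$ and $\bar g$, and*
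$$\bar g=\max\Big\{\mathbb E_\mu r\;:\;\mu\in\mathcal K,\ \ \mathbb E_\mu\log\frac{\mu(a,r|s)}{\nu(r|s,a)}\le0\Big\}=\inf_{\lambda>0}g_\lambda .$$
*Here $g_\lambda=\max_{\mu\in\mathcal K}\{\mathbb E_\mu\Lambda_\lambda(s,a)+\lambda H_\mu(a|s)\}$ is the entropy-regularized gain at temperature $\lambda$ for the rewards $\Lambda_\lambda$.*

#### 4.2.3 A Fixed Labeling

The machines behind Theorem 1 read the full observation-action pair, and they are tailored to $P$. For deterministic $\mathcal R$, we can keep the labeling and remove the dependence on $P$.

An $n$-step *code* is a random deterministic policy $Z$, mapping observation histories to actions and drawn independently of the environment. Running it from $s_1$, set
$$\Psi(Z)=\inf_{\lambda>0}\Big\{\mathbb E\sum_{t=1}^n\Lambda_\lambda(q_t,\sigma_t)+\lambda\,I(Z;\sigma_{1:n})\Big\},\qquad \Psi_n=\sup_Z\Psi(Z).$$

**Theorem 4.** *Let $\mathcal R$ be deterministic. There are machines $\mathcal R_1,\mathcal R_2,\dots$ over $\Sigma$, depending only on $\mathcal R$ and equivalent to it on all label words, with the following property. In every labeled MDP whose cross-product with $\mathcal R$ is communicating,*
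$$\bar g_L=\lim_{n\to\infty}\frac{\Psi_n}{n}=\lim_{k\to\infty}g(\mathcal R_k).$$

### 4.3 Discussion

Any algorithm run with $\mathcal R$ satisfies
$$T\bar g-\mathbb E\sum_{t\le T}r_t\ \ge\ T(\bar g-g^\star)-D^\times .$$
Any algorithm with sublinear regret in the usual sense attains this slope. So $\bar g-g^\star$ is exactly the per-step price of letting the oracle choose its machine. By Theorem 2, the price is positive for every deterministic machine with nondegenerate Bernoulli rewards, since then $g_{\max}=1$.

In the coin task, Theorem 3 shows that $\bar g$ is the root $x>p$ of $\mathrm{kl}(x,p)=\log2$. As $p\to0$, this root is asymptotic to $\log2/\log(1/p)$, whereas lookahead gives at most $2p$.

More generally, let all rewards be independent Bernoulli($p$) variables, in any labeled MDP. Theorem 4 shows that $\bar g_L$ is the largest $x\le1$ with
$$\mathrm{kl}(x,p)\le\limsup_n\frac1n\sup_ZI(Z;\sigma_{1:n}).$$
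The right-hand side is the feedback capacity of the environment, viewed as a channel from the agent to the machine. The agent is thus paid for proving to the machine that it has seen the machine's coins.

## 5 Bounds on the Number of States

Block machines are very large. For the coin task, a counter suffices. Let $g_Q$ be the supremum of the gain over encodings with at most $Q$ states.

**Theorem 5.** *In the coin task, $\bar g-g_Q\le C/Q$, where $C$ depends only on $p$. If $\bar g$ is rational, then $\bar g-g_Q\le C/Q^2$.*

The second case covers a dense set of $p$, because $\bar g$ is continuous and strictly increasing in $p$. In that case the next theorem matches the rate up to a logarithmic factor.

**Theorem 6.** *In the coin task, there is $c>0$, depending only on $p$, such that for all $Q\ge2$,*
$$\bar g-g_Q\ \ge\ \frac{c}{(Q\log Q)^2}.$$

In particular, this task has no best encoding.

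## 6 Conclusion

The optimal gain of an MDPRM depends on the machine as well as on the task, and we have determined how large it can be. Three questions remain open: an analogue of Theorem 4 for probabilistic $\mathcal R$, the exact rate in Section 5 when $\bar g$ is irrational, and bounds on the number of states for general tasks.

## A Properties of Tables

### A.1 Proof of Lemma 1

We use induction on the length of words. Suppose that the extension $W$ satisfies (1) with equality at $w$. Fix a letter $x$ and a reward sequence $y$.

The event $\{W[w]=y\}$ has probability $\mathbf R_q(y|w)=\sum_r\mathbf R_q(yr|wx)$. It contains the disjoint events $\{F[wx]=yr\}$, on which we set $W(wx)=r$. On the rest of it, $F$ is undefined at $wx$. There we draw $W(wx)=r$ with probability proportional to
$$\mathbf R_q(yr|wx)-\mathbb P(F[wx]=yr).$$
These numbers are nonnegative by (1), and they sum to the probability of the remaining event. Hence equality holds at $wx$. ∎

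### A.2 Proof of Lemma 2

Fix the input and condition on the coins that decide between plain steps and blocks. Given its entry state, each plain step or block produces rewards and an exit state with the same joint law as under $\mathcal R$. So the machine is an encoding.

The pairs $(q,o)$ with $q$ plain communicate, because $\alpha<1$. From every state and under every policy, such a pair is reached within $N$ steps with positive probability. Hence the reachable states communicate and all other states are transient, so the cross-product is weakly communicating.

Let $(g,h)$ solve the optimality equation at $\alpha$. Passing to $\alpha'$ changes each transition law by at most $|\alpha-\alpha'|$ in total variation. So $(g,h)$ solves the new equation up to an error of $|\alpha-\alpha'|\,\mathrm{span}(h)$, and the gain moves by at most that amount. At $\alpha=0$, only plain states are visited.

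At $\alpha=1/2$, each segment after the first is a plain step or a block, according to a fair coin. Its mean length is $(N+1)/2$. A block's table is visible to the agent and, given $q$, is independent of the observation. Also $v(W_q,o)\ge v(F_q,o)$. So the agent can earn at least $\frac12\min_{q,o}\mathbb E\,v(F_q,o)$ per segment in conditional expectation. Wald's identity gives the bound. ∎

## B Analysis of the Best Gain

### B.1 Technical Lemmas

**Lemma 3.** *Under any encoding and any policy, let $\kappa(a,r|h_t)$ be the conditional law of $(a_t,r_t)$ given $h_t$. Then, almost surely,*
$$\prod_{t=1}^n\kappa(a_t,r_t|h_t)\le\prod_{t=1}^n\mathbf R(r_t|h_t,a_t).\tag{2}$$
*In particular, the expected $n$-step reward is at most $J_n$.*

*Proof.* Given everything before it, $o_{t+1}$ has law $P(\cdot|o_t,a_t)$. So the probability of $(h_n,a_n,r_n)$ equals $\prod_{t<n}P(o_{t+1}|o_t,a_t)$ times the left side of (2).

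Now write the same probability as a sum over the paths of the encoding machine, and bound every action probability by 1. What remains is $\prod_{t<n}P(o_{t+1}|o_t,a_t)$ times the probability that the machine pays $r_{1:n}$ on the fixed input $(o_t,a_t)_{t\le n}$. That probability is the right side of (2).

Thus $\kappa$, extended to histories of probability zero, is a plan with $B(\kappa)\ge0$. Its return is the policy's expected reward. ∎

**Lemma 4.** *Let $\kappa$ be an $n$-step plan, and let $K\ge2$ be an integer with $B(\kappa)+\log K>0$. Put*
$$\gamma=\frac{J(\kappa)+(K-1)g^\star-2D^\times}{n+K+D^\times}.$$
*Then every number in $[g^\star,\gamma)$ is the gain of a block machine.*

*Proof.* Assume $\gamma>g^\star$ and take $\mathcal X=\mathcal O\times\mathcal A$.

**A simulator.** We define a randomized procedure that reads observations and emits actions and rewards. It keeps a simulated state $q$ of $\mathcal R$. In an *honest* step, it draws the reward and the next $q$ as $\mathcal R$ would. It has three kinds of phases.

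- *Earn($K$).* Take $K$ honest steps following $\pi^\star$, except at one uniformly chosen step, where a fixed action different from that of $\pi^\star$ is played. Equivalently, at step $j$, deviate with probability $1/(K-j+1)$ if no deviation has occurred yet.
- *Home.* Take honest steps along the policy that leads to $s_1$, until $(q,o)=s_1$.
- *Spend.* Follow $\kappa$ for $n$ steps. Then draw $q$ from the conditional law of the state of $\mathcal R$, given that it started in $q_1$ and saw this phase's inputs and rewards.

The simulator runs Earn($\lceil\sqrt N\rceil$) and Home. It then repeats the cycle Spend, Earn($K$), Home.

Its *credit* $c_t$ starts at zero. An honest step adds $\log(1/\pi)\ge0$, where $\pi$ is the conditional probability of the chosen action. A step of Spend adds $\log(\mathbf R/\kappa)$, as in the definition of $B$. Thus Earn($K$) adds exactly $\log K$, and Home adds nothing.

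Draw the simulator's coins in advance, and run it from $q$ on every observation sequence. For $t\le N$, define $F_q$ at $w=(o_1,a_1)\cdots(o_t,a_t)$ if the simulator emits $a_{1:t}$ on $o_{1:t}$ and $c_1,\dots,c_t\ge0$. The entry is the last reward emitted.

**Admissibility.** Fix $w$ and $y$ of length $t$. Let $\zeta$ list the simulated states drawn in these $t$ steps, with their times. The triple $(w,y,\zeta)$ determines $c_t$.

Multiplying over phases, the simulator produces $(a_{1:t},y,\zeta)$ with probability $e^{-c_t}p(y,\zeta|w)$. Here $p(y,\zeta|w)$ is the probability that $\mathcal R$, started in $q$ and fed $w$, pays $y$ and occupies the listed states at the listed times.

The time of each draw is determined by $w$ and the earlier draws. So two different lists first differ by naming different states at the same time, and they describe disjoint events for $\mathcal R$. Summing over the lists with $c_t\ge0$ gives (1).

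**Value.** Feed the simulator the true observations and play its actions. The cycles are i.i.d., with mean length at most $n+K+D^\times$. Earn($K$) contains two runs of $\pi^\star$ of total length $K-1$. So a cycle has mean reward at least $J(\kappa)+(K-1)g^\star-2D^\times$.

A cycle adds $B(\kappa)+\log K>0$ to the credit on average, and the credit fluctuates by a bounded amount within it. By the strong law, the infimum over time of the credit added by the cycles is almost surely finite. Its law does not depend on $N$, $q$ or $o$. The initial phases supply credit $\log\lceil\sqrt N\rceil\to\infty$, in $O(\sqrt N)$ expected steps. Hence the credit stays nonnegative with probability $1-o(1)$.

The renewal-reward theorem now shows that these actions collect at least $\gamma N-o(N)$ from $F_q$ in expectation. For each value of the coins they form a policy, so $\mathbb E\,v(F_q,o)\ge\gamma N-o(N)$. Lemma 2 and the intermediate value theorem finish the proof. ∎

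### B.2 Proof of Theorem 1

The trajectory laws of plans form a polytope. On it, $J$ is linear, and $B$ is the Shannon entropy plus a linear function. So $B$ is concave and continuous, and $J_n$ is attained.

Lemma 3 gives $\bar g\le\liminf J_n/n$. Lemma 4 with $K=2$ gives
$$\bar g\ge\frac{J_n-2D^\times}{n+2+D^\times}\qquad\text{for every }n.$$
Hence $J_n/n\to\bar g$, and Lemma 4 supplies every gain in $[g^\star,\bar g)$.

Uniform actions with rewards drawn from $\mathbf R$ give $B=n\log A>0$. By Lagrangian duality, $J_n=\inf_{\lambda>0}\max_\kappa\{J+\lambda B\}$. Backward induction with the Gibbs variational principle identifies the inner maximum as $V_n^\lambda$. ∎

### B.3 Proof of Theorem 2

Theorem 1 gives $\bar g\le g_{\max}$. Conversely, suppose $g_{\max}>g^\star$. Choose $n$ and $\kappa$ with $J(\kappa)>ng^\star+3D^\times+1$, and then $K\ge2$ with $\log K>-B(\kappa)$. Since $g^\star\le1$, the number $\gamma$ in Lemma 4 exceeds $g^\star$. ∎

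### B.4 Proof of Theorem 3

An agent can compute the state of $\mathcal R$ from its own history. It can therefore run $\pi^\star$ under any encoding, and every gain is at least $g^\star$. Together with Theorem 1, this gives the interval.

Let $b(\mu)=\mathbb E_\mu\log(\nu(r|s,a)/\mu(a,r|s))$, which is concave and continuous.

Take an $n$-step plan with return $J_n$ and $B\ge0$. Let $\mu_n$ be its time-averaged law of $(s_t,a_t,r_t)$. Conditioning reduces entropy, so $b(\mu_n)\ge B/n\ge0$. Also $\mathbb E_{\mu_n}r=J_n/n$, and all limit points of $\mu_n$ lie in $\mathcal K$. So $\bar g$ is at most the value of the program.

Conversely, let $\mu^0\in\mathcal K$ be induced by uniform actions and rewards drawn from $\nu$. It charges every pair $(s,a)$, and $b(\mu^0)=\log A>0$. For feasible $\mu$ and $\varepsilon\in(0,1)$, the mixture $\mu^\varepsilon=(1-\varepsilon)\mu+\varepsilon\mu^0$ has $b(\mu^\varepsilon)>0$. The plan $\mu^\varepsilon(a,r|s)$ induces an irreducible chain with stationary law $\mu^\varepsilon$. Thus $J/n\to\mathbb E_{\mu^\varepsilon}r$ and $B/n\to b(\mu^\varepsilon)>0$. Apply Theorem 1 and let $\varepsilon\to0$.

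Finally, duality gives $\bar g=\inf_{\lambda>0}\max_{\mu\in\mathcal K}\{\mathbb E_\mu r+\lambda b(\mu)\}$. Maximizing first over $\mu(r|s,a)$ turns the objective into $\mathbb E_\mu\Lambda_\lambda+\lambda H_\mu(a|s)$. ∎

## C Analysis of a Fixed Labeling

We prove Theorem 4. We use the Donsker–Varadhan inequality: for laws $\mu,\mu'$ and a function $f$,
$$\mathbb E_{\mu'}f\le\log\mathbb E_\mu e^f+\mathrm{KL}(\mu'\|\mu).$$

### C.1 Upper Bound

Fix an encoding with labeling $L$, and a deterministic optimal $n$-step policy for its cross-product. Let $\Omega$ contain the encoding's initial state and, for each time, state and label, an independent draw of the reward and the next state.

Given $\Omega$, the policy is a deterministic function $Z$ of the observations, so it defines a code. The labels depend on $\Omega$ only through $Z$. Hence $I(\Omega;\sigma_{1:n})=I(Z;\sigma_{1:n})$.

The total reward has the form $f(\Omega,\sigma_{1:n})$. Fix a possible label word $w$, and let $q_t$ be the states of $\mathcal R$ along it. By equivalence, $f(\Omega,w)$ is distributed as a sum of independent draws from $\nu(\cdot|q_t,w_t)$. Therefore
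$$\mathbb E[f\mid\sigma_{1:n}=w]\le\sum_t\Lambda_\lambda(q_t,w_t)+\lambda\,\mathrm{KL}(\mathbb P_{\Omega|w}\|\mathbb P_\Omega).$$
Averaging over $w$ and minimizing over $\lambda$ gives $\mathbb Ef\le\Psi(Z)$. Thus $\bar g_L\le\liminf\Psi_n/n$.

### C.2 The Machines $\mathcal R_k$

Let $\nu_\lambda(r|q,\sigma)\propto\nu(r|q,\sigma)e^{r/\lambda}$. Write $\rho_\lambda(q,\sigma)$ for its mean and $\chi_\lambda(q,\sigma)$ for its divergence from $\nu(\cdot|q,\sigma)$. Then
$$\Lambda_\lambda=\rho_\lambda-\lambda\chi_\lambda,\qquad 0\le\chi_\lambda\le\min\{1/(8\lambda^2),\ \log(1/\nu_{\min})\},$$
where $\nu_{\min}$ is the least positive reward probability. The bound $1/(8\lambda^2)$ holds because every law on $[0,1]$ has variance at most $1/4$.

A *design* consists of:

- a round length $m$ and a rational $\lambda>0$;
- a random *secret* $U$, with finitely many values and rational probabilities;
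- positive rational scores $\phi(u,w)$, for $w\in\Sigma^m$, such that $\mathbb E\,\phi(U,w)\le1$ for every $w$.

There are countably many designs, and we fix an enumeration. A design *supports* $\gamma$ in an environment if, for some $\delta>0$ and from every cross-product state, some policy that sees $U$ achieves
$$\mathbb E\Big[\log\phi(U,\sigma_{1:m})-\sum_{t\le m}\chi_\lambda(q_t,\sigma_t)\Big]\ge\delta,\qquad\mathbb E\sum_{t\le m}\rho_\lambda(q_t,\sigma_t)\ge\gamma m.\tag{3}$$

We define $F_q$ over $\mathcal X=\Sigma$, with depth $k^3+k^4$. All secrets and reward draws below are independent and made in advance. There is a separate reward draw for each design, time, state and label.

1. The first $k^3$ steps consist of $k$ *trials* of length $k^2$, with entries drawn from $\nu$. Trial $i$ is cut into rounds of design $i$, each with its own secret, ignoring any remainder. Let $\Phi_i$ be the product of their scores. The trial is *passed* if $\Phi_i\ge ke^k$.
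2. If no trial is passed, the table is undefined from then on. Otherwise, let $i$ be the first trial passed. The last $k^4$ steps are cut into rounds of design $i$, with new secrets and with entries drawn from that design's $\nu_\lambda$.
3. In this last part, let $\Phi_i'$ be the product of the scores of the completed rounds. Let $G_i$ be the product of $\nu_\lambda(r_t|q_t,\sigma_t)/\nu(r_t|q_t,\sigma_t)$ over the steps so far. The table remains defined as long as $e^k\Phi_i'\ge G_i$.

Condition (1) holds with equality on words of length at most $k^3$. Fix a longer $w$ and a sequence $y$ with $\mathbf R_q(y|w)>0$, which fixes each $G_i$. The draws used by design $i$ spell $y$ with probability $\mathbf R_q(y|w)G_i$.

For the table to be defined at $w$ through design $i$, we also need $\Phi_i\Phi_i'\ge kG_i$. This event is independent of the reward draws. Since $\mathbb E\,\Phi_i\Phi_i'\le1$, Markov's inequality bounds its probability by $1/(kG_i)$. Summing over $i\le k$ proves (1).

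Let $\mathcal R_k$ be the corresponding block machine with $\alpha=1/2$. It depends only on $\mathcal R$ and $k$.

**Lemma 5.** *If some design supports $\gamma$, then $\liminf_kg(\mathcal R_k)\ge\gamma$.*

*Proof.* Let it be design $i$, and let $k\ge i$. The agent ignores the secrets in trials $1,\dots,i-1$. By Markov's inequality, it passes one of them with probability at most $e^{-k}$. In trial $i$ and in the last part, it plays the policy from (3) in every round. It never looks at the reward draws.

Each round of trial $i$ adds to $\log\Phi_i$ a bounded amount with conditional mean at least $\delta$. There are $\lfloor k^2/m\rfloor$ such rounds. By Azuma's inequality, the trial is passed with probability $1-o(1)$.

Likewise, $\log(\Phi_i'/G_i)$ has bounded increments and conditional drift at least $\delta$ per round. So it stays above $-k$ with probability $1-o(1)$.

By (3), the agent therefore collects at least $\gamma k^4-o(k^4)$ in expectation, from any $(q,o)$. Apply Lemma 2. ∎

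### C.3 Lower Bound

Let $\Gamma=\limsup\Psi_n/n$. Every encoding has gain at least $g^\star$. By Section C.1 and Lemma 5, it remains to show that every $\gamma\in(g^\star,\Gamma)$ is supported by a design.

Choose $\varepsilon>0$ so small that $\eta=\sqrt\varepsilon+\varepsilon\log|\Sigma|$ satisfies $\gamma+2\eta<\Gamma$. For arbitrarily large $n$, there is a code with $\Psi(Z)\ge n(\gamma+2\eta)$. Write
$$I=I(Z;\sigma_{1:n}),\qquad\bar\rho(\lambda)=\mathbb E\sum_t\rho_\lambda(q_t,\sigma_t),\qquad\bar\chi(\lambda)=\mathbb E\sum_t\chi_\lambda(q_t,\sigma_t).$$

By Hoeffding's lemma, $\Lambda_\lambda$ exceeds the mean of $\nu$ by at most $1/(8\lambda)$. Optimizing over $\lambda$ gives $\Psi(Z)\le ng^\star+D^\times+\sqrt{nI/2}$. Hence $I>2\varepsilon n$ when $n$ is large.

Let $\lambda$ be the least number at least $\varepsilon$ with $\bar\chi(\lambda)\le I-\varepsilon n$. We have $\Psi(Z)\le\bar\rho(\lambda)+\lambda(I-\bar\chi(\lambda))$, and there are two cases.

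- If $\lambda=\varepsilon$, the last term is at most $\varepsilon n\log|\Sigma|$.
- Otherwise, $\bar\chi(\lambda)=I-\varepsilon n>\varepsilon n$ by continuity. This forces $\lambda\le1/\sqrt{8\varepsilon}$, so the last term is at most $n\sqrt\varepsilon$.

In both cases, $\bar\rho(\lambda)\ge n(\gamma+\eta)$.

The machine cannot see when the agent reaches $s_1$, so its score averages over starting times. Let $\ell=\lceil\sqrt n\rceil$, $m=n+\ell$ and $U=Z$. Set
$$\phi(z,w)=\frac1{\ell+2}\Big(1+\sum_{j=0}^{\ell}\frac{\mathbb P(\sigma_{1:n}=w_{j+1:j+n}\mid Z=z)}{\mathbb P(\sigma_{1:n}=w_{j+1:j+n})}\Big),$$
where the probabilities refer to the code run from $s_1$, and $0/0=0$. Then $\mathbb E\,\phi(U,w)\le1$.

The agent heads for $s_1$ without looking at $U$. With probability at least $1-D^\times/\ell$, it arrives within $\ell$ steps, and it then runs $U$ for $n$ steps. All other actions are arbitrary. Uniformly in the starting state,
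$$\mathbb E\log\phi\ge(1-D^\times/\ell)I-\log(\ell+2)=I-o(n),$$
$$\mathbb E\sum_{t\le m}\chi_\lambda\le\bar\chi(\lambda)+o(n),\qquad\mathbb E\sum_{t\le m}\rho_\lambda\ge\bar\rho(\lambda)-o(n).$$
For large $n$, both inequalities in (3) therefore hold strictly, with $\delta=\varepsilon n/2$. They survive when we lower $\phi$ slightly to rational values and perturb $\lambda$ and the law of $U$ to rational ones. This gives the required design. ∎

## D Bounds on the Number of States

Let $\nu$ be the Bernoulli($p$) law and $x=\bar g$. Put
$$\theta=\log\frac{x(1-p)}{p(1-x)}>0,$$
which is the derivative of $\mathrm{kl}(\cdot,p)$ at $x$.

### D.1 Proof of Theorem 5

Fix integers $m\ge1$ and $\ell\ge8$ with $\varepsilon:=16/\ell^2<x-p$. Let $\pi$ be the law on two consecutive integers with mean $m(x-\varepsilon)$. Let $j\sim\pi$ and $r\sim\nu$ be independent, and put $\xi=j/m-r\in[-1,1]$. On the integers $c$ with $|c|<m\ell$, define the matrix
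$$G(c,c')=2\,\mathbb P(c+m\xi=c').$$

**The spectral radius $\varrho$ of $G$ is at least 1.** Since $\xi$ takes both signs, $\psi(\alpha)=\mathbb Ee^{-\alpha\xi}$ has a minimizer $\alpha$. Under the law tilted by $e^{-\alpha\xi}$, the variable $\xi$ is centered. Jensen's inequality and the convexity of $\mathrm{kl}(\cdot,p)$ give
$$\log(2\psi(\alpha))\ \ge\ \log2+\log\mathbb Ee^{\alpha r}-\alpha(x-\varepsilon)\ \ge\ \log2-\mathrm{kl}(x-\varepsilon,p)\ \ge\ \varepsilon\log2 .$$

Let $f(u)=(\ell^2-u^2)_+^2$. This function is $C^1$, satisfies $f''\ge-4\ell^2$, and is convex on each half-line of $\{|u|\ge\ell/\sqrt3\}$. Every centered $\xi'\in[-1,1]$ satisfies
$$\mathbb Ef(u+\xi')\ge(1-8/\ell^2)f(u).$$
For $|u|\ge\ell/\sqrt2$, this follows from Jensen's inequality. Otherwise it follows from Taylor's formula and $f(u)\ge\ell^4/4$.

The vector $v(c)=e^{-\alpha c/m}f(c/m)$ therefore satisfies $Gv\ge2^{\varepsilon}(1-8/\ell^2)v\ge v$. Hence $\varrho\ge1$.

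**The machine.** By Perron–Frobenius, there is a probability vector $\beta$ with $G\beta=\varrho\beta$. Extend it by zero to all integers. For $c$ in its support,
$$\mathsf K(r,j|c)=\frac{2\nu(r)\pi(j)\beta(c+j-mr)}{\varrho\,\beta(c)}$$
is a probability law. Let $\mathsf K(r,c'|c)$ be the induced law of $r$ and $c'=c+j-mr$. Because $\varrho\ge1$,
$$\mathsf K'(r,c')=2\nu(r)\beta(c')-\sum_c\beta(c)\mathsf K(r,c'|c)$$
is nonnegative. It also sums to one.

The machine holds a counter $c$, initially drawn from $\beta$, and displays a fresh fair bit at each step. If the action equals the bit, it draws $(r,c')$ from $\mathsf K(\cdot|c)$. Otherwise it draws them from $\mathsf K'$. For either fixed action, $c\sim\beta$ implies $(r,c')\sim\nu\otimes\beta$. By induction, the rewards are i.i.d. with law $\nu$ on every input, so this is an encoding.

Section 2.1 requires the reward and the next state to be independent given the current state and label. To meet this, the state also stores the reward for each action, drawn in advance, and $c'$ is drawn conditionally on the reward paid. This takes at most $16m\ell$ states.

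**Its gain.** Let the agent always match the bit. Take any stationary law of the resulting counter chain, and let $\bar r$ be its mean reward. Stationarity gives $\mathbb Ej=m\bar r$ and
$$\mathbb E\log\frac{\mathsf K(r,j|c)}{\nu(r)\pi(j)}=\log\frac2\varrho\le\log2 .$$
The left side is at least $\mathrm{kl}(\bar r,p)+\mathrm{KL}(\mathrm{law}(j)\|\pi)$. By convexity and by Donsker–Varadhan, respectively,
$$\mathrm{kl}(\bar r,p)\ge\log2-\theta(x-\bar r),\qquad\mathrm{KL}(\mathrm{law}(j)\|\pi)\ge2\theta(x-\bar r)-\log\mathbb E_\pi e^{2\theta(x-j/m)}.$$
Combining these bounds,
$$\theta(x-\bar r)\le\log\mathbb E_\pi e^{2\theta(x-j/m)}\le2\theta\varepsilon+2\theta^2e^{2\theta}\,\frac{\mathrm{Var}_\pi(j)}{m^2}.$$

We always have $\mathrm{Var}_\pi(j)\le1/4$. Taking $m=\ell=\lfloor\sqrt Q/4\rfloor$ gives $x-\bar r=O(1/Q)$. If $x$ is rational, let $m$ be its denominator and $\ell=\lfloor Q/(16m)\rfloor$. Then $\mathrm{Var}_\pi(j)\le m\varepsilon$, and $x-\bar r=O(1/Q^2)$. Small values of $Q$ are absorbed into the constant. ∎

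### D.2 Proof of Theorem 6

Take an encoding with at most $Q$ states and an optimal stationary policy. Choose a reachable recurrent class whose gain $g$ is at least that of the encoding. Let $\mu$ be its stationary law.

For a word $w$ of action-reward pairs, let $M_w(q,q')$ be the probability that this chain emits $w$ from $q$ and ends in $q'$. Put $\mathbf R(w)=\prod_t\nu(r_t)$. Let $P_n$ be the stationary law of words of length $n$.

By (2), the process emits $w$ from its start with probability at most $\mathbf R(w)$. Every state of the class is reachable, so $\sum_{q'}M_w(q,q')\le C'\mathbf R(w)$ for some $C'$ independent of $w$. This has two consequences:
$$M_w(q,q)\le\mathbf R(w),\qquad H(P_n)\ge\mathbb E_{P_n}\log\frac1{\mathbf R(w)}.\tag{4}$$
The first follows by applying the bound to powers of $w$. For the second, the bound shows that the entropy rate is at least $\mathbb E\log(1/\nu(r))$, and $H(P_n)/n$ is at least the entropy rate.

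**A good machine emits many unlikely words.** Let $P_n^*$ be the law of independent uniform actions and Bernoulli($x$) rewards. Since $\mathrm{kl}(x,p)=\log2$,
$$\log\frac{\mathbf R(w)}{P_n^*(w)}=\theta\sum_t(x-r_t).$$
With (4), this gives $\mathrm{KL}(P_n\|P_n^*)\le n\theta(x-g)$.

Let $\mathcal G=\{w:\mathbf R(w)\le e^{-\sqrt n}P_n^*(w)\}$. By the central limit theorem, $P_n^*(\mathcal G)\ge2b$ for all large $n$, where $b>0$ depends only on $p$.

Suppose that $n\theta(x-g)\le2b^2$. Pinsker's inequality gives $P_n(\mathcal G)\ge b$. Hence some pair $(q,q')$ satisfies
$$\mu(q)\sum_{w\in\mathcal G}M_w(q,q')\ge\frac b{Q^2}.\tag{5}$$

**These words can be closed into cycles.** Call a transition *frequent* if its stationary probability is at least $\eta=b/(2nQ^4)$. Let $S$ be the set of states reachable from $q'$ by frequent transitions.

The stationary flow out of $S$ is at most $Q^2\eta$, and it equals the flow into $S$. So the chain passes from outside $S$ into $S$ within $n$ steps with probability at most $nQ^2\eta=b/(2Q^2)$. By (5), $q\in S$.

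There is thus a path from $q'$ to $q$ with fewer than $Q$ frequent transitions. Choosing the likelier reward at each step gives a word $u$ with $M_u(q',q)\ge(\eta/2)^Q$. By (4),
$$M_w(q,q')\,(\eta/2)^Q\le M_{wu}(q,q)\le\mathbf R(w).$$
Summing over $w\in\mathcal G$ and using (5), we obtain
$$\frac b{Q^2}\Big(\frac b{4nQ^4}\Big)^Q\le e^{-\sqrt n}.$$
This fails for $n=\lceil C_1(Q\log Q)^2\rceil$ when $C_1$ is a large enough constant depending on $p$. For this $n$, we conclude that $x-g>2b^2/(\theta n)$, which proves the theorem. ∎
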